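# Arc-based Traffic Assignment: The Worst-Case Order of Timescale Separation Needed for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In arc-based traffic assignment, travelers build their routes one arc at a time. Chiu, Maheshwari, Su and Sastry showed that perturbed best response learning reaches a neighborhood of equilibrium when every node updates much faster than its predecessors. Their proof needs a ratio of update rates that is exponential in the logit parameter $\beta$ and in the depth of the network. We determine the order of the ratio needed in the worst case. Consider one origin-destination pair and increasing Lipschitz latencies, and let $\kappa$ be the product of $\beta$, the demand, and the largest sum of Lipschitz constants along a route. Suppose that the step sizes are small and vary within a fixed factor. For large $\kappa$, a ratio of order $\kappa/\ln\kappa$ between successive depths gives geometric convergence to the equilibrium itself, from every initial condition. This order is optimal. We construct networks of depth five, whose size grows with $\kappa$, on which a ratio of the same order can leave the dynamics at a constant distance from equilibrium forever, however small the steps are.

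## I. INTRODUCTION

Traffic assignment models predict the congestion produced by self-interested travelers. Arc-based models [1], [2], [3] let each traveler make a logit choice at every node, and so avoid enumerating routes. Chiu, Maheshwari, Su and Sastry [4] placed these choices on a *condensed directed acyclic graph* (CoDAG), which retains every acyclic route of the road network and admits no cyclic one. They also proposed a learning rule, called perturbed best response. In each round, a fraction of the travelers at node $i$, proportional to an update rate $K_i$, adopts the current logit response.

The main theorem of [4] bounds the limiting mean-square error of this rule by $O(\mu)$, where $\mu$ is the mean step size. It rests on a separation of timescales. In the formal version of [4, Lemma 2], the rates must grow along every arc by a factor exceeding

$$C_\xi^{-\ell(G)}\ \ge\ \big(|A|\,e^{2\beta C_z}\big)^{\ell(G)}. \tag{1}$$

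Here $|A|$ is the number of arcs, $\ell(G)$ is the depth, and $C_z$ bounds the latencies-to-go. The constant $C_\xi$ is the smaller of $e^{-2\beta C_z}/|A|$ and the least initial choice probability. Yet [4] also reports convergence in simulation with equal rates. This leaves open how much separation the rule needs.

Related results do not settle the question. The same authors combined their rule with adaptive tolls [5]. Route-based logit dynamics converge globally in potential games [6], and Bagchi and Boyles [7] proved local linear convergence for constant-step averaging of logit route flows. In [6] and [7], however, flows move along a segment toward their logit response, which is not so when each node averages its own choice probabilities. Como et al. [8] used singular perturbation to separate route choice from the physical motion of traffic. An optimal timescale ratio has recently been identified in a different problem, stochastic gradient descent-ascent [9].

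Our contributions are as follows.

1. We prove that a ratio of order $\kappa/\ln\kappa$ between depths suffices. It depends on the network only through $\kappa$, and not at all on the initial condition. If rates are compared only along arcs, the square of this ratio suffices.
2. Under either condition, and for small steps, we replace the $O(\mu)$ error by exact convergence at an explicit geometric rate.
3. We prove that the order $\kappa/\ln\kappa$ cannot be lowered, even on acyclic road networks of depth five. In particular, no fixed ratio guarantees the conclusion of [4] on all networks.

Section II recalls the model and Section III gives two equilibrium estimates. Section IV presents the convergence results, Section V the lower bound, and Section VI some open questions. Full proofs are in the Appendix.

*Notation.* We write $t^+=\max\{t,0\}$ and $[N]=\{1,\dots,N\}$. Relative entropy is $\mathrm{KL}$ and total variation distance is $\mathrm{TV}$, so that Pinsker's inequality reads $2\,\mathrm{TV}^2\le \mathrm{KL}$.

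## II. THE CONDENSED DAG MODEL

### A. Setup

Let $G=(I,A)$ be a CoDAG with origin $o$, destination $d$, demand $g_o$ and route set $\mathbf R$. We use only the following properties. The graph is acyclic, and every node and arc lies on a route. Each arc $a$, from $i_a$ to $j_a$, is a copy of an arc $[a]$ of the road network, and no route contains two copies of the same road arc. Let $A_i^+$ be the set of arcs leaving $i$. The *depth* $\ell_i$ is the largest number of arcs on a path from $o$ to $i$. Sums over nodes omit $d$.

Each road arc $e$ has a nonnegative, strictly increasing latency $s_e$ that is $L_e$-Lipschitz on $[0,g_o]$. (The proofs in [4] likewise use a bound on $s_e'$.) Define

$$\kappa=\max\Big\{1,\ \beta g_o\max_{r\in\mathbf R}\sum_{a\in r}L_{[a]}\Big\},\qquad \Gamma=\max\Big\{1,\ \ln|\mathbf R|+\beta\max_{r\in\mathbf R}\sum_{a\in r}s_{[a]}(g_o)\Big\}.$$

A *policy* $\xi$ gives a probability vector $\xi_i=(\xi_a)_{a\in A_i^+}$ at each node $i\ne d$. It induces a law $P^\xi$ on routes, under which node $i$ is visited with probability $x_i^\xi$. The resulting flows and latencies are

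$$w_a^\xi=g_o\,x^\xi_{i_a}\xi_a,\qquad y_e^\xi=\sum_{a:[a]=e}w_a^\xi,\qquad c_e(\xi)=s_e(y_e^\xi).$$

### B. Logit Response

For a latency vector $c$, put $\varphi_d=0$ and define, backward from $d$,

$$z_a=c_{[a]}+\varphi_{j_a},\qquad \varphi_i=-\frac1\beta\ln\sum_{a\in A_i^+}e^{-\beta z_a},\qquad \sigma_a(c)=e^{\beta(\varphi_{i_a}-z_a)}.$$

The *CoDAG equilibrium* is the policy $\bar\xi$ with $\bar\xi=\sigma(c(\bar\xi))$. It exists and is unique [4, Theorem 1]. Let $\sigma_{\min}=\min_{a,\xi}\sigma_a(c(\xi))$.

Replacing $s_e(u)$ by $\beta s_e(g_ou)$ reduces the model to $\beta=g_o=1$ without changing the logit response, $\kappa$ or $\Gamma$. We use this normalization in the rest of this section, in all four lemmas, and in Appendices A and B.

Let $\|c\|=\max_{r\in\mathbf R}\sum_{a\in r}|c_{[a]}|$. Both $z_a$ and $\varphi_i$ are soft minima of path latencies, so

$$|\ln\sigma_a(c)-\ln\sigma_a(c')|\le 2\|c-c'\|. \tag{2}$$

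The terms $\ln\sigma_a$ telescope along a route. Hence every policy $\pi$ satisfies

$$\sum_i x_i^\pi\,\mathrm{KL}(\pi_i\|\sigma_i(c))=\mathrm{KL}(P^\pi\|P^{\sigma(c)})=\langle c,y^\pi\rangle+\sum_a w^\pi_a\ln\pi_a-\varphi_o(c). \tag{3}$$

Under $\sigma(c(\xi))$ every route has probability at least $e^{-\Gamma}$, and so $\sigma_{\min}\ge e^{-\Gamma}$. Finally, coupling two walks until they first disagree gives

$$\mathrm{TV}(P^\pi,P^{\pi'})\le\sum_i x_i^\pi\,\mathrm{TV}(\pi_i,\pi_i'). \tag{4}$$

## III. EQUILIBRIUM ESTIMATES

### A. The Potential

We use the objective of [4], which descends from [1], [2]:

$$F(\xi)=\sum_e\int_0^{y_e^\xi}s_e(u)\,du+\sum_a w^\xi_a\ln\xi_a,\qquad \mathcal E(\xi)=F(\xi)-F(\bar\xi).$$

The *lag* of node $i$ is $\varepsilon_i(\xi)=\mathrm{KL}\big(\xi_i\,\|\,\sigma_i(c(\xi))\big)$.

**Lemma 1.** *For policies $\xi,\xi'$ and $\sigma=\sigma(c(\xi))$,*

$$\frac{\|c(\xi')-c(\xi)\|^2}{2\kappa}\le F(\xi')-F(\xi)-\mathrm{KL}(P^{\xi'}\|P^\sigma)+\mathrm{KL}(P^{\xi}\|P^\sigma)\le\kappa\,\mathrm{TV}(P^\xi,P^{\xi'})^2. \tag{5}$$

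*Consequently,*

$$2\,\mathrm{TV}(P^\xi,P^{\bar\xi})^2+\frac{\|c(\xi)-c(\bar\xi)\|^2}{2\kappa}\le\mathcal E(\xi)\le\sum_i x_i^\xi\varepsilon_i(\xi)\le\Gamma. \tag{6}$$

### B. Conditional Equilibria

As is usual in multi-timescale analysis [10], we compare the fast nodes with the equilibrium they would reach if the slow nodes were frozen.

**Definition 1 (Conditional Equilibrium).** A set $S\subseteq I\setminus\{d\}$ is *closed* if every arc starting in $S$ ends in $S\cup\{d\}$. Given $\xi$, Brouwer's theorem provides a policy $\zeta$ with $\zeta_i=\xi_i$ for $i\notin S$ and $\zeta_i=\sigma_i(c(\zeta))$ for $i\in S$. We call $\zeta$ a *conditional equilibrium* and write $c^S(\xi)=c(\zeta)$.

**Lemma 2.** *If $S$ is closed, then $c^S(\xi)$ does not depend on the choice of $\zeta$, and*

$$\|c(\xi)-c^S(\xi)\|^2\le\kappa\sum_{i\in S}x_i^\xi\varepsilon_i(\xi),\qquad \|c^S(\xi)-c^S(\xi')\|\le2\kappa\sum_{i\notin S}x_i^\xi\,\mathrm{TV}(\xi_i,\xi_i').$$

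Both lemmas are proved in Appendix A.

## IV. LEARNING DYNAMICS

### A. Discrete-time Dynamics

The perturbed best response dynamics of [4] are

$$\xi_i[n+1]=\xi_i[n]+\alpha_i[n]\big(\sigma_i(c(\xi[n]))-\xi_i[n]\big),\qquad \alpha_i[n]=\eta_i[n+1]K_i. \tag{PBR}$$

The rates $K_i$ are positive, and the step sizes $\eta_i[n]$ lie in $[\underline\mu,\overline\mu]$ with $\underline\mu>0$. Put $\gamma=\overline\mu/\underline\mu$ and $\underline\alpha_i=\underline\mu K_i$. In [4] the step sizes are independent with common mean $\mu$. We assume this only in Corollary 1.

**Definition 2 (Separation).** The rates are *$R$-separated by depth* if $K_j\ge RK_i$ whenever $\ell_j>\ell_i$ and $j\ne d$. They are *$R$-separated along arcs* if $K_{j_a}\ge RK_{i_a}$ whenever $j_a\neq d$.

The first property quantifies the hypothesis in the main text of [4]. It implies the second, which is the form used in the appendix of [4].

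### B. Convergence Results

**Theorem 1.** *Let $R\ge25$, $C=2\cdot10^4$ and $\overline\mu\max_iK_i\le1/(4\kappa)$. Assume one of the following:*

- *(a) the rates are $\gamma R$-separated by depth, and $R\ln R\ge C\gamma^2\kappa$;*
- *(b) the rates are $\gamma R$-separated along arcs, and $\sqrt R\,\ln R\ge C\gamma^2\kappa$;*
- *(c) the rates are $\gamma R$-separated along arcs, and $R\ge5/\sigma_{\min}$.*

*Then, for every initial policy, every sequence of step sizes and every $n\ge0$,*

$$\|\xi[n]-\bar\xi\|_\infty\le6\sqrt{\kappa\Gamma|I|}\;e^{-\underline\mu K_o n/64}.$$

The exponent is optimal up to its constant, since one step multiplies a probability at the origin by at least $1-\alpha_o[n]$. For random step sizes, the separation need not depend on $\gamma$.

**Corollary 1.** *Suppose that the rates satisfy (a), (b) or (c) with $R\ge25$ and with $\gamma$ replaced by $1$. Let the step sizes be independent with mean $\mu$, and fix any value of $\overline\mu/\underline\mu$. Then there are $\mu_0,C',c'>0$, independent of $\mu$, such that for $\mu\le\mu_0$,*

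$$\mathbb E\,\|\xi[n]-\bar\xi\|_2^2\le C'e^{-c'\mu n},\qquad\text{and}\qquad \xi[n]\to\bar\xi\ \text{ almost surely}.$$

**Remark 1.** We have $C_\xi\le\min\{\sigma_{\min},1/|A|\}$. Thus, when $|A|\ge5$ and $\ell(G)\ge2$, separation by the factor (1) implies the hypothesis of Corollary 1 through (c). Both limits in [4, Theorem 2] are then zero for small $\mu$.

The proof in [4] makes $F$ decrease at every instant of the mean dynamics. We allow $F$ to increase and bound the total increase. Along a trajectory, write $x_i[n]$ and $\varepsilon_i[n]$ for the visit probabilities and lags. Put $\lambda=\ln(R/5)$ and

$$\mathcal D[n]=\sum_i\underline\alpha_i\,x_i[n]\,\varepsilon_i[n],\qquad \mathcal B[n]=\sum_i\alpha_i[n]\,x_i[n+1]\max_{r:\,i\to d}\ \sum_{v\in r,\ v\ne i,d}(\varepsilon_v[n]-\lambda)^+,$$

where the maximum is over paths from $i$ to $d$.

**Lemma 3.** *Under the hypotheses of Theorem 1, $F(\xi[n+1])-F(\xi[n])\le-\frac18\mathcal D[n]+\mathcal B[n]$.*

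*Proof sketch.* An upstream node can raise $F$ by sending travelers toward nodes that lag. The Gibbs variational inequality bounds the damage by an exponential of the lags. Separation absorbs that exponential for lags up to $\lambda$, and $\mathcal B$ accounts for the remainder.

**Lemma 4.** *Let $\rho=e^{\underline\alpha_o/64}$. Under the hypotheses of Theorem 1, for every $n_1\geq 0$,*

$$\sum_{n\le n_1}\rho^{2n}\mathcal B[n]\le\frac{\Gamma|I|}3+\frac3{32}\sum_{n\le n_1}\rho^{2n}\mathcal D[n].$$

*Proof sketch.* In case (a), the motion of slower nodes contributes a lag of order $\kappa/R$. This is below $\lambda/2$ once $R\ln R$ is a large multiple of $\kappa$. Apart from a transient, the rest of the lag is controlled in mean square by $\mathcal D$, through Lemma 2.

Appendix B proves these lemmas and deduces Theorem 1 and Corollary 1.

## V. A MATCHING LOWER BOUND

**Theorem 2.** *There are absolute constants $C_1,R_1$ such that, for every $R\ge R_1$, there is an instance with the following properties.*

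1. *The road network is acyclic and is its own CoDAG. It has one origin-destination pair, $O(R)$ arcs, and five arcs on every route.*
2. *The latencies are smooth, strictly increasing and $1$-Lipschitz, $g_o=1$, and $\beta\le C_1R\ln R$.*
3. *Let $K_i=R^{\ell_i}$. There is a strictly positive initial policy such that, whenever $\gamma\le2$ and $\overline\mu$ is small enough, every sequence of step sizes gives*
$$\|\xi[n]-\bar\xi\|_\infty\ge1/20\qquad\text{for all }n\ge0.$$

*Proof sketch.* The network is a ring of cells, each with a congestible *trunk* arc. An overloaded trunk drives background traffic off the *gate* arcs that feed it. As the overload drains, routes through the emptied gates become cheap, one after another. A slow *hub* responds by sending travelers to the *pump* nodes at which these routes begin. The pumps have not yet adapted, and pass the travelers to the next trunk, which is overloaded in turn. The ring is long enough for each cell to recover before the pulse returns. Appendix C gives the proof.

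**Remark 2.** Let $R^*(\kappa)$ be the infimum of those $R$ for which $R$-separation by depth guarantees convergence on all instances with parameter at most $\kappa$, from all initial policies, for all sufficiently small steps with $\gamma\le2$. Theorems 1 and 2 give

$$R^*(\kappa)=\Theta(\kappa/\ln\kappa)\qquad(\kappa\to\infty).$$

This is a statement about order. The constants are not optimized, and those in Theorem 2 are very large.

## VI. CONCLUSION AND FUTURE WORK

In the worst case, perturbed best response needs update rates that grow by a factor of order $\kappa/\ln\kappa$ from one depth to the next. With that much separation and small steps, it converges exactly and geometrically.

Two questions remain. The networks in Theorem 2 grow with $\kappa$, so a fixed network may need less separation as $\beta\to\infty$. Also, for separation along arcs, our bounds leave a gap between $\kappa/\ln\kappa$ and its square.

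## REFERENCES

[1] T. Akamatsu, "Decomposition of path choice entropy in general transport networks," *Transportation Science*, 1997.

[2] J.-B. Baillon and R. Cominetti, "Markovian traffic equilibrium," *Mathematical Programming*, 2008.

[3] M. Fosgerau, E. Frejinger and A. Karlström, "A link based network route choice model with unrestricted choice set," *Transportation Research Part B*, 2013.

[4] C.-Y. Chiu, C. Maheshwari, P.-Y. Su and S. Sastry, "Arc-based traffic assignment: Equilibrium characterization and learning," *IEEE CDC*, 2023; arXiv:2304.04705.

[5] C.-Y. Chiu, C. Maheshwari, P.-Y. Su and S. Sastry, "Dynamic tolling in arc-based traffic assignment models," *Allerton Conference*, 2023.

[6] J. Hofbauer and W. H. Sandholm, "Evolution in games with randomly disturbed payoffs," *Journal of Economic Theory*, 2007.

[7] D. Bagchi and S. D. Boyles, "Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms," arXiv:2605.21843, 2026.

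[8] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," arXiv:1101.2220, 2011.

[9] J. Ha, "Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games," arXiv:2610.07814, 2026.

[10] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

[11] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[12] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Mathematica*, 1930.

## APPENDIX

### A. Proofs for Section III

#### 1) Proof of Lemma 1

Write $y,c$ and $y',c'$ for the flows and latencies of $\xi$ and $\xi'$. By (3), the middle expression in (5) equals

$$\sum_e\int_{y_e}^{y'_e}(s_e(u)-c_e)\,du.$$

Since $s_e$ is increasing and $L_e$-Lipschitz, the term of $e$ lies between $(c_e'-c_e)^2/(2L_e)$ and $L_e(y_e'-y_e)^2/2$. Cauchy–Schwarz along a route gives

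$$\|c'-c\|^2\le\kappa\sum_e\frac{(c'_e-c_e)^2}{L_e}\le\kappa\,\langle c'-c,\,y'-y\rangle. \tag{7}$$

The first inequality in (7) proves the lower bound in (5).

For the upper bound, $y_e$ is the probability that the route uses $e$. So $|y_e'-y_e|$ is at most $\mathrm{TV}(P^\xi,P^{\xi'})$, and also at most the sum of $|P^{\xi'}(r)-P^\xi(r)|$ over routes $r$ using $e$. Multiplying these two bounds and summing gives $\sum_eL_e(y_e'-y_e)^2\le2\kappa\,\mathrm{TV}(P^\xi,P^{\xi'})^2$.

To obtain (6), apply (5) to the pairs $(\bar\xi,\xi)$ and $(\xi,\bar\xi)$. Then use Pinsker's inequality, (3), and $P^\sigma(r)\ge e^{-\Gamma}$. ∎

#### 2) Proof of Lemma 2

Put $\mathcal G(\pi,c)=\sum_{i\in S}x_i^\pi\,\mathrm{KL}(\pi_i\|\sigma_i(c))\ge0$. Suppose that $\pi$ and $\pi'$ agree outside $S$. Every ancestor of a node outside $S$ is outside $S$, so the terms $i\notin S$ in (3) are the same for $\pi$ and $\pi'$. Therefore

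$$\langle c-c',y^\pi-y^{\pi'}\rangle=\mathcal G(\pi,c)+\mathcal G(\pi',c')-\mathcal G(\pi,c')-\mathcal G(\pi',c)\le \mathcal G(\pi,c)+\mathcal G(\pi',c'). \tag{8}$$

Let $\zeta$ be a conditional equilibrium for $\xi$, so that $\mathcal G(\zeta,c(\zeta))=0$. Applying (7) and (8) to $\xi$ and $\zeta$ gives the first bound.

Let $\zeta'$ be a conditional equilibrium for $\xi'$, and put $v=c(\zeta)-c(\zeta')$. Let $\pi$ equal $\xi$ outside $S$ and $\zeta'$ on $S$. Then $\mathcal G(\pi,c(\zeta'))=0$, so (8) gives $\langle v,y^\zeta-y^\pi\rangle\le0$. By (7),

$$\|v\|^2\le\kappa\langle v,y^\pi-y^{\zeta'}\rangle\le2\kappa\|v\|\,\mathrm{TV}(P^\pi,P^{\zeta'}).$$

Now (4) gives the second bound. Taking $\xi'=\xi$ shows that $c^S(\xi)$ is well defined. ∎

### B. Proofs for Section IV

Under each of (a)–(c), the numbers $\alpha_i[n]$ grow by a factor of at least $R$ along arcs. Hence, for every policy $\pi$ and every $t>0$,

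$$\sum_{i:\ \alpha_i[n]\le t}x_i^\pi\alpha_i[n]\le2t. \tag{9}$$

#### 1) Proof of Lemma 3

We drop $n$ and use primes for time $n+1$. Put $T=\sum_ix_i'\alpha_i\varepsilon_i$. We have $\xi_i'\ge(1-\alpha_i)\xi_i$, and the $\alpha_i$ sum to at most $1/2$ along a path. So every path is at least half as likely under $\xi'$ as under $\xi$. In particular $T\ge\mathcal D/2$.

Let $\mathbb E_j^\xi$ denote expectation over the walk $v_1=j,v_2,\dots$ that follows $\xi$, with $d$ omitted. Set $D_j=\mathbb E_j^\xi\sum_s\varepsilon_{v_s}$ and $D_d=0$. Then $D_i=\varepsilon_i+\sum_{a\in A_i^+}\xi_aD_{j_a}$ and $D_o=\mathrm{KL}(P^\xi\|P^\sigma)$. Telescoping $D$ along a walk that follows $\xi'$, as in the performance difference identity of [11], gives

$$\mathrm{KL}(P^{\xi'}\|P^\sigma)-\mathrm{KL}(P^\xi\|P^\sigma)=\sum_ix_i'\Big[\mathrm{KL}(\xi_i'\|\sigma_i)-\varepsilon_i+\alpha_i\sum_{a\in A_i^+}(\sigma_a-\xi_a)D_{j_a}\Big]. \tag{10}$$

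Expanding the logarithms shows that

$$(1-\alpha_i)\varepsilon_i=\mathrm{KL}(\xi'_i\|\sigma_i)+\alpha_i\mathrm{KL}(\sigma_i\|\xi_i')+(1-\alpha_i)\mathrm{KL}(\xi_i\|\xi_i').$$

The bracket in (10) is therefore at most

$$\alpha_i\Big(-\varepsilon_i-\mathrm{KL}(\sigma_i\|\xi_i')+\sum_{a\in A_i^+}\sigma_aD_{j_a}\Big).$$

Let $t_v=\min\{\varepsilon_v,\lambda\}$ and $\tilde D_j=\mathbb E^\xi_j\sum_st_{v_s}$. The contribution of $D-\tilde D$ to the resulting bound on (10) is at most $\mathcal B$. For $\tilde D$, the Gibbs variational inequality gives

$$\sum_a\sigma_a\tilde D_{j_a}-\mathrm{KL}(\sigma_i\|\xi_i')\le\ln\sum_a\xi_a'e^{\tilde D_{j_a}}\le\sum_a\xi'_a\big(e^{\tilde D_{j_a}}-1\big).$$

By Jensen's inequality, $e^t-1\le te^t$, and the comparison of path probabilities,

$$e^{\tilde D_j}-1\le\mathbb E_j^\xi\sum_se^{t_{v_1}+\dots+t_{v_{s-1}}}(e^{t_{v_s}}-1)\le2\,\mathbb E_j^{\xi'}\sum_s(R/5)^s\varepsilon_{v_s}.$$

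If $v_s$ lies $s$ arcs after $i$, then $\alpha_iR^s\le\alpha_{v_s}$. After multiplication by $x_i'\alpha_i$ and summation over $i$, these terms thus contribute at most $2\sum_{s\ge1}5^{-s}T=T/2$. So (10) is at most $-T/2+\mathcal B$.

Finally, (4), Pinsker's inequality, Cauchy–Schwarz and (9) give

$$\kappa\,\mathrm{TV}(P^{\xi'},P^\xi)^2\le\frac{\kappa T}2\sum_ix_i'\alpha_i\le\frac T4. \tag{11}$$

By (5), $F(\xi')-F(\xi)\le-T/4+\mathcal B\le-\mathcal D/8+\mathcal B$. ∎

#### 2) Proof of Lemma 4

In case (c), $\varepsilon_v\le\ln(1/\sigma_{\min})\le\lambda$, so $\mathcal B=0$. Put $R_0=R$ in case (a) and $R_0=\sqrt R$ in case (b). Since $\lambda\ge\frac12\ln R$,

$$R_0\lambda\ge10^4\gamma^2\kappa. \tag{12}$$

*Grouping the nodes.* We partition $I\setminus\{o,d\}$ into nonempty classes $I_q$, put $u_q=\min_{v\in I_q}\underline\alpha_v$, and choose closed sets $S_q\supseteq I_q$ as follows.

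- In case (a), $I_q$ consists of the nodes of depth $q$, and $S_q$ of those of depth at least $q$.
- In case (b), $I_q=\{v:2^q\le K_v/K_o<2^{q+1}\}$ and $S_q=\{i:\underline\alpha_i\ge u_q/\sqrt R\}$.

In both cases no path meets a class twice, and:

- (P1) every proper ancestor $i$ of a node in $I_q$ has $\alpha_i[n]\le2u_q/R$;
- (P2) every $i\notin S_q$ has $\alpha_i[n]\le\gamma u_q/R_0$;
- (P3) every $i$ satisfies $\sum_{q:\,i\in S_q}u_q\le3(R/R_0)\underline\alpha_i$.

The first two properties follow directly from the definitions. The third is a geometric sum. In case (b), its terms are at most $\sqrt R\,\underline\alpha_i$ and lie in distinct dyadic intervals.

Let $m_q[n]=\max_{v\in I_q}(\varepsilon_v[n]-\lambda)^+$. By (P1) and (9),

$$\mathcal B[n]\le\frac4R\sum_qu_qm_q[n]. \tag{13}$$

*Bounding the lag.* Fix $q$ and $v\in I_q$. Put

$$\tilde c[n]=c^{S_q}(\xi[n]),\qquad\Delta_q[n]=\|c(\xi[n])-\tilde c[n]\|,\qquad b[n]=\mathrm{KL}\big(\xi_v[n]\,\|\,\sigma_v(\tilde c[n])\big).$$

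Then $b[0]\le\Gamma$, and $\varepsilon_v[n]\le b[n]+2\Delta_q[n]$ by (2). Lemma 2, (P2), (9) and (12) give

$$2\|\tilde c[n+1]-\tilde c[n]\|\le8\kappa\gamma u_q/R_0\le\alpha_v[n]\lambda/2.$$

By (2) and the convexity of relative entropy,

$$b[n+1]\le(1-\alpha_v[n])\,b[n]+\alpha_v[n]\big(2\Delta_q[n]+\lambda/2\big).$$

Unrolling this recursion yields

$$\varepsilon_v[n]\le\frac\lambda2+\Gamma(1-u_q)^n+2\Delta_q[n]+2\gamma\sum_{s<n}\underline\alpha_v(1-\underline\alpha_v)^{n-1-s}\Delta_q[s]. \tag{14}$$

*Summing over time.* Let $f[n]=\rho^n\Delta_q[n]$. Let $f^*[n]$ be the largest average of $f$ over a window $\{s,\dots,n\}$ with $0\le s\le n$, and put $f^*[-1]=0$. The Hardy–Littlewood maximal inequality [12] states that

$$\sum_{n\le n_1}f^*[n]^2\le4\sum_{n\le n_1}f[n]^2.$$

We have $\rho^2(1-u)\le1-u/2$ for $\underline\alpha_o\le u\le1$. So the kernel $t\mapsto\rho\,\underline\alpha_v(\rho(1-\underline\alpha_v))^t$ is decreasing and has total mass at most $2\rho\le5/2$. A decreasing kernel is a nonnegative combination of window averages. Hence $\rho^n$ times the last two terms of (14) is at most

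$$\Phi[n]=2f[n]+5\gamma f^*[n-1].$$

This bound does not depend on $v$, and $\sum_{n\le n_1}\Phi[n]^2\le144\gamma^2\sum_{n\le n_1}f[n]^2$. Using $(t-\lambda/2)^+\le t^2/(2\lambda)$ in (14), we obtain

$$\sum_{n\le n_1}\rho^{2n}m_q[n]\le\frac{2\Gamma}{u_q}+\frac{72\gamma^2}\lambda\sum_{n\le n_1}\rho^{2n}\Delta_q[n]^2.$$

Lemma 2 and (P3) give $\sum_qu_q\Delta_q[n]^2\le3\kappa(R/R_0)\mathcal D[n]$. Substituting in (13),

$$\sum_{n\le n_1}\rho^{2n}\mathcal B[n]\le\frac{8\Gamma|I|}R+\frac{864\gamma^2\kappa}{R_0\lambda}\sum_{n\le n_1}\rho^{2n}\mathcal D[n].$$

The lemma follows from (12) and $R\ge25$. ∎

#### 3) Proof of Theorem 1

Write $\mathcal E[n]=\mathcal E(\xi[n])$. The origin has the smallest rate, so (6) gives $\mathcal D[n]\ge\underline\alpha_o\mathcal E[n]$. Lemma 3 then implies

$$\mathcal E[n+1]\le\rho^{-2}\mathcal E[n]-\tfrac3{32}\mathcal D[n]+\mathcal B[n].$$

Multiply by $\rho^{2n}$, sum, and apply Lemma 4. This gives $\rho^{2n}\mathcal E[n+1]\le\Gamma(1+|I|/3)$, and hence $\mathcal E[n]\le\Gamma|I|\rho^{-2n}$ for all $n$.

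Put $Q=3\sqrt{\kappa\Gamma|I|}$. By (2) and (6), $\|\sigma(c(\xi[n]))-\bar\xi\|_\infty\le Q\rho^{-n}$. If $|\xi_a[n]-\bar\xi_a|\le2Q\rho^{-n}$, as holds at $n=0$, then (PBR) gives

$$|\xi_a[n+1]-\bar\xi_a|\le(2-\alpha_{i_a}[n])\,Q\rho^{-n}\le2Q\rho^{-n-1}.$$

The theorem follows by induction. ∎

#### 4) Proof of Corollary 1

Constants in this proof may depend on the instance, the rates and $\gamma$, but not on $\mu$.

Identity (10) needs no separation. By convexity, its right side is at most

$$-T+\Big(\sum_ix_i'\alpha_i\|\sigma_i-\xi_i\|_1\Big)\sum_v\varepsilon_v.$$

Near $\bar\xi$, the $x'_v$ are bounded below and $\|\sigma_i-\xi_i\|_1$ is small. The ratios $\alpha_i/\alpha_v$ are bounded. So there is $\epsilon>0$ such that the second term is at most $T/2$ whenever $\mathcal E\le\epsilon$. For small $\mu$, both (11) and $x_i'\ge x_i/2$ also hold without separation. Thus, once $\mathcal E\le\epsilon$, every later step multiplies $\mathcal E$ by at most $1-\underline\alpha_o/8$.

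By Theorem 1, the deterministic recursion with $\eta\equiv\mu$ has $\mathcal E\le\epsilon/2$ after $n_0=O(1/\mu)$ steps, uniformly in its starting point. The random recursion has the same drift, which is $O(\mu)$-Lipschitz, plus martingale differences of size $O(\mu)$. By Doob's and Gronwall's inequalities, the two recursions differ by $O(\sqrt\mu)$ in $L^2$ after $n_0$ steps.

Since $F$ is uniformly continuous, for small $\mu$ each block of $n_0$ steps ends in $\{\mathcal E\le\epsilon\}$ with conditional probability at least $1/2$. Hence

$$\mathbb E\,\mathcal E[n]\le\Gamma\,2^{-\lfloor n/(2n_0)\rfloor}+\Gamma(1-\underline\alpha_o/8)^{\lfloor n/2\rfloor}.$$

Finally, $x_{i_a}^{\bar\xi}|\xi_a-\bar\xi_a|\le2\,\mathrm{TV}(P^\xi,P^{\bar\xi})$, so (6) gives the mean-square bound. That bound is summable in $n$, which gives almost sure convergence. ∎

### C. Proof of Theorem 2

#### 1) The network

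Fix an integer $M\ge4e^{36}$, then a sufficiently small $\delta>0$, and let $R$ be large in terms of both. Constants in $O(\delta^2)$ depend only on $M$. Put

$$N=M^2,\quad m=\lceil MR\rceil,\quad h=M^3\delta^2,\quad h_j=2^{N-j}h,\quad Y_j=M\delta+j\delta^{3/2},\quad Y=Y_0,\quad C_0=10^{N+1}.$$

We work with $g_o=100R$, $\beta=10\ln R$ and $K_i=R^{\ell_i-2}$, and rescale at the end.

There is a *hub* $\mathsf H$ at depth 1. For each $k\in\mathbb Z/m\mathbb Z$ there is a *cell*, consisting of a node $\mathsf T_k$ at depth 4 and $N$ *units* $(k,j)$, $j\in[N]$. Unit $(k,j)$ has a *pump* $\mathsf P_{kj}$ and a *guard* $\mathsf Q_{kj}$ at depth 2, and a node $\mathsf B_{kj}$ at depth 3. The destination has depth 5. An arc has *cap* $H$ if its latency is $0$ on $[0,H]$ and $2C_0$ on $[2H,\infty)$.

| Arc | Nominal latency |
|---|---|
| $o\to d$ | $C_0$ |
| $o\to\mathsf H$ | cap $R$ |
| $o\to\mathsf Q_{kj}$ | cap $h_j$ |
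| $\mathsf H\to d$ | $C_0-1$ |
| $\mathsf H\to\mathsf P_{kj}$ | cap $\delta$ |
| $\mathsf P_{kj}\to\mathsf T_{k+1}$ | $C_0$ |
| $\mathsf P_{kj}\to d$ | $C_0+1$ |
| $\mathsf P_{kj}\to\mathsf B_{kj}$ | $C_0-10^j-2$ |
| $\mathsf Q_{kj}\to\mathsf B_{kj}$ | $0$ |
| $\mathsf Q_{kj}\to d$ | $5\cdot10^j$ |
| *gate* $\mathsf B_{kj}\to\mathsf T_k$ | $0$ on $[0,h_j/8]$; $\ 2\cdot10^j$ on $[h_j/4,\infty)$ |
| *trunk* $\mathsf T_k\to d$ | $0$ on $[0,Y]$; $\ 10^j$ on $[Y_{j-1}+h,Y_j]$ for $j\in[N]$; $\ C_0$ on $[Y_N+h,\infty)$ |

Interpolate smoothly and monotonically between plateaus. Subdivide arcs that skip a depth, giving the new arcs nominal latency zero. The actual latency of each arc at flow $u$ is its nominal latency plus $u/(100g_o)$. All latencies are then strictly increasing, with a Lipschitz constant $L$ independent of $R$.

Each node has the same position on every route through it, so the network is its own CoDAG. It has $2+5mN\le R^2$ routes.

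Let $p_{kj}$ be the flow through $\mathsf P_{kj}$. Let $\phi_{kj}$ and $\psi_{kj}$ be its choice probabilities toward $\mathsf T_{k+1}$ and $\mathsf B_{kj}$, and let $q_{kj}$ be that of $\mathsf Q_{kj}$ toward $\mathsf B_{kj}$. Let $Z_k$ be the flow on trunk $k$, and let

$$X_k=\sum_jp_{k-1,j}\,\phi_{k-1,j}$$

be the part of it that comes from the previous cell.

Initially, every capped arc at the origin carries a flow equal to its cap, and $\phi_{kj}=1-\delta^2$, $\psi_{kj}=\delta^2/2$. In cell $0$ we take $p_{0j}=\delta$ and $q_{0j}=0.01$. In all other cells we take $p_{kj}=\delta^2$ and $q_{kj}=0.9$. For small $\delta$ this is a strictly positive policy, and the caps at the origin sum to at most $2R$.

#### 2) Interpolation

Place step $n$ at time $n\overline\mu$. The iterates of (PBR) lie exactly on the solution of

$$\dot\xi_i=\nu_i(t)\,(\hat\sigma_i(t)-\xi_i),$$

where, on the $n$-th interval, $\hat\sigma=\sigma(c(\xi[n]))$ and $\nu_i=-\ln(1-\alpha_i[n])/\overline\mu$. For small $\overline\mu$ and $\gamma\le2$ we have $\nu_i\in[K_i/2,2K_i]$. In particular, pumps and guards have $\nu_i\in[1/2,2]$.

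Call an arc $a$ *dominated* if, at the current nominal latencies, the best path to $d$ starting with $a$ costs at least $1$ more than the best path from $i_a$. For small $\overline\mu$, the path latencies that define $\hat\sigma$ are within $1/4$ of the current nominal ones. So a dominated arc has

$$\hat\sigma_a\le|\mathbf R|e^{-\beta/2}\le\theta:=R^{-3}.$$

Call unit $(k,j)$ *shut* if its gate carries at least $h_j/4$, or if $Z_k\ge Y_j+h$. A cell is shut if all its units are. The table gives four rules.

- (R1) If $Z_k\le Y_j$, then $\mathsf Q_{kj}\to d$ is dominated. If $Z_k\ge Y_j+h$, then $\mathsf Q_{kj}\to\mathsf B_{kj}$ is dominated.
- (R2) If $(k,j)$ is shut, then $\mathsf P_{kj}\to\mathsf B_{kj}$ and $\mathsf H\to\mathsf P_{kj}$ are dominated. Indeed, the path from the pump through its gate costs at least $C_0+8$, and every path from the pump costs at least $C_0$.
- (R3) If $Z_{k+1}\ge Y+h$, then $\mathsf P_{kj}\to\mathsf T_{k+1}$ is dominated.
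- (R4) If $(k,j)$ is shut and $Z_{k+1}\le Y$, then both $\mathsf P_{kj}\to d$ and $\mathsf P_{kj}\to\mathsf B_{kj}$ are dominated.

#### 3) Bounds valid at all times

We first show that an origin arc with cap $H$ always carries a flow in $[H/2,2H]$. At flow $2H$ or more the arc is dominated, and its flow decreases because $g_o\theta<H$. This proves the upper bound. It also shows that the capped origin arcs carry at most $4R$ in total.

On an interval during which the arc carries at most $H$, the arc $o\to d$ is dominated. The total capped flow then grows at speed at least $90R\,\nu_o$, so $\int\nu_o\,dt\le4/90$ over the interval. The flow therefore stays above $He^{-4/90}>H/2$.

Thus the hub flow lies in $[R/2,2R]$. The flows on the origin arcs change at total speed at most $400/R$, and the hub flow at speed at most $200/R$. Writing $\hat\sigma_{kj}$ for the target probability of $\mathsf H\to\mathsf P_{kj}$, we obtain

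$$\frac{\hat\sigma_{kj}}4-\frac{3p_{kj}}R\le\dot p_{kj}\le4\hat\sigma_{kj}-\frac{p_{kj}}{3R}. \tag{15}$$

If $p_{kj}\ge2\delta$, the arc into the pump is dominated and $p_{kj}$ decreases. If $p_{kj}\psi_{kj}\ge h_j$, the unit is shut, and both factors decrease by (R2) and (15). Hence, at all times,

$$p_{kj}\le2\delta,\qquad p_{kj}\psi_{kj}\le h_j,\qquad X_k\le Z_k\le X_k+O(\delta^2). \tag{16}$$

By (15), we always have $\dot X_k\ge-3X_k$. If cell $k-1$ is shut and $X_k\ge Y+h$, then (R2) and (R3) give

$$\dot X_k\le-X_k/2+5N\theta\le-X_k/3. \tag{17}$$

#### 4) Calm cells and ready cells

Call cell $k$ *calm* if $X_k\le Y+h$ and $q_{kj}\ge0.9$ for all $j$. A unit with $q_{kj}\ge1/2$ is shut, so a calm cell is shut.

*Fact 1.* Suppose that cell $k-1$ is shut on an interval, and that $X_k\le Y+h$ at its start. Then $X_k\le Y+h$ throughout, and cell $k$ is calm after six time units at the latest. If it is calm at the start, it stays calm.

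Indeed, (17) preserves the bound on $X_k$. Then $Z_k<Y_1$ by (16), so by (R1) each $q_{kj}$ has target at least $1-\theta$.

Call cell $k$ *ready* if $p_{kj}\le\delta/(2M)$ and $\phi_{kj}\ge1-\delta^2$ for all $j$.

*Fact 2.* A ready cell stays ready while it is shut. A cell that has been shut for the last $MR/2$ time units is ready.

Indeed, in a shut cell $\dot p_{kj}\le4\theta-p_{kj}/(3R)$. This preserves the bound $p_{kj}\le\delta/(2M)$, and establishes it within time $MR/4$. Once it holds, $X_{k+1}\le Y/2$, and so $Z_{k+1}\le Y$. By (R4), each $\phi_{kj}$ then has target at least $1-2\theta$. This preserves the bound on $\phi_{kj}$, and establishes it within a further time $MR/4$.

#### 5) Propagation of the pulse

Say that *stage $k$ begins* at time $t_0$ if, at that time,

- $X_k\ge N\delta/2$;
- $X_{k-1}\le Y+h$ and $q_{k-1,j}\le0.01$ for all $j$;
- every cell other than $k-1$ and $k$ is calm.

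Stage 1 begins at time $0$. We prove by induction that stage $k+1$ begins at a finite time $t_2\ge t_0+12$, and that all cells other than $k-1$ and $k$ are shut on $[t_0,t_2]$. Stages are indexed by positive integers, and cells modulo $m$.

*The trunk drains.* Let $t_1$ be the first time after $t_0$ at which $X_k=Y_{N+1}$. Since $\dot X_k\ge-3X_k$ and $Y_{N+1}\le2M\delta$, we have $t_1-t_0\ge\frac13\ln(M/4)\ge12$.

Cell $k$ is shut on $[t_0,t_1]$, because $Z_k\ge Y_N+h$. Applying Fact 1 around the ring shows that cells $k+1,\dots,k-2$ stay calm, and that cell $k-1$ is calm from time $t_0+6$. Then (17) shows that $t_1$ is finite. By (R1),

$$q_{kj}(t)\le\theta+e^{-(t-t_0)/2}\quad\text{on }[t_0,t_1],\qquad\text{so}\qquad q_{kj}(t_1)\le1/200. \tag{18}$$

Cell $k$ is ready at $t_1$, by Fact 2. If $k<m$, it was ready initially and has been shut ever since. If $k\ge m$, it has been shut throughout the preceding $m-2$ stages, which together last longer than $MR/2$.

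*The trunk crosses its plateaus.* On $[t_1,t_1+1/10]$, every guard outside cell $k$ has $q\ge0.9e^{-1/5}>1/2$. So all cells other than $k$ are shut on this interval. By (17), $X_k$ reaches $Y+h$ at a time $t_2$ with

$$t_2-t_1\le3(N+1)\delta^{3/2}/Y\le1/400.$$

On $[t_1,t_2]$ we therefore have $q_{kj}\le0.01$. By Fact 1, cells $k+2,\dots,k-1$ stay calm. It remains to show that $X_{k+1}(t_2)\ge N\delta/2$.

Let $U=Z_k-\sum_jp_{kj}\psi_{kj}$, which is $X_k$ plus the flow from the guards into the gates of cell $k$. The guard part changes at speed at most $O(\delta^2)+400/R$. Hence

$$-4Y\le\dot U\le-Y/4\quad\text{on }[t_1,t_2],\qquad U(t_1)\ge Y_{N+1},\qquad U(t_2)\le Y+O(\delta^2).$$

Let $r_j$ be the time at which $U=Y_j+h$, so that $t_1<r_N<\dots<r_1<t_2$. Unit $(k,j)$ is shut until $r_j$, because $Z_k\ge U$. By readiness and (R2), $\psi_{kj}\le\delta^2$ on $[t_1,r_j]$.

*Each pump fills.* Fix $j$, and put $\tau_j=h_j/(100\delta)$ and $J=[r_j+\tau_j/2,\ r_j+\tau_j]$. In time $\tau_j$, $U$ falls by at most $4Y\tau_j=O(\delta^2)$, which is less than $\delta^{3/2}/2$. So $J$ ends before $t_2$, and before $r_i$ for every $i<j$.

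On $J$ we bound $p_{ki}\psi_{ki}$ by $h_i$ for $i\ge j$, and by $2\delta^3$ for $i<j$. This gives

$$Z_k\le Y_j+h-\frac{Y\tau_j}8+2h_j+2N\delta^3\le Y_j+4h_j-\frac{Mh_j}{800}\le Y_j.$$

Since $\dot\psi_{kj}\le2$, the flow on gate $(k,j)$ during $J$ is at most

$$\frac{h_j}{50}+2\delta(\delta^2+2\tau_j)\le\frac{h_j}8.$$

Suppose that $p_{kj}\le\delta$ throughout $J$. Then the path $\mathsf H\to\mathsf P_{kj}\to\mathsf B_{kj}\to\mathsf T_k\to d$ has nominal latency at most $C_0-2$, so $\mathsf H\to d$ is dominated. The arcs from the hub to all other cells are dominated by (R2). Thus $\sum_i\hat\sigma_{ki}\ge3/4$, and (15) gives $\frac d{dt}\sum_ip_{ki}\ge1/8$ on $J$. The sum then grows by at least

$$\tau_j/16\ge M^3\delta/1600>2N\delta,$$

which contradicts (16).

Hence $p_{kj}$ exceeds $\delta$ at some time in $J$, and (15) gives $p_{kj}(t_2)\ge0.9\,\delta$. Also $\phi_{kj}(t_2)\ge(1-\delta^2)e^{-2(t_2-t_1)}\ge0.9$. Summing over $j$ gives $X_{k+1}(t_2)\ge N\delta/2$. So stage $k+1$ begins at $t_2$, which completes the induction.

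#### 6) Distance from equilibrium

Every time $t$ belongs to some stage $k$. If $t\le t_0+1/2$, then $1-q_{k-1,1}(t)\ge0.99e^{-1}$, so $q_{k-1,1}(t)<0.8$. For the rest of the stage, $q_{k1}(t)\le\theta+e^{-1/4}<0.8$, by (18) and the bound on $[t_1,t_2]$. Meanwhile cell $k+2$ is calm, so $q_{k+2,1}(t)\ge0.9$.

The equilibrium is unique, and is therefore invariant under rotation of the ring. It gives all the $q_{k1}$ the same value. Hence $\|\xi(t)-\bar\xi\|_\infty\ge1/20$ for all $t\ge0$.

Finally, replace each latency $s(u)$ by $s(g_ou)/(g_oL)$, the demand by $1$, and $\beta$ by $\beta g_oL=1000L\,R\ln R$. Multiply the rates by $R^2$ and divide the step sizes by $R^2$. The policy dynamics are unchanged, and the instance has the form stated in Theorem 2. ∎
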